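\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{rem}{Remark}

\def\bfX{\mathbf{X}}
\def\bfalpha{\bm{\alpha}}
\def\hatalpha{\widehat{\bm{\alpha}}}
\def\bfomega{\bm{\omega}}
\def\hatG{\widehat{G}}
\def\hatw{\widehat{w}}
\def\hatq{\widehat{q}}
\def\haty{\widehat{y}}
\def\hatu{\widehat{u}}
\def\tLambda{\widetilde{\Lambda}}
\def\Var{\operatorname{Var}}

\title{A Short Proof of Asymptotic Normality in Quantile Residual Lifetime
Regression for Multivariate Failure Time Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile residual lifetime (QRL) regression describes how covariates affect the
time that remains to subjects who are event-free at a given point of follow-up.
For failure times that are correlated within clusters, Yu, Xiang and Jeong (2025)
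established the asymptotic normality of an estimator based on Kaplan--Meier
censoring weights. We give a short, self-contained proof of their theorem. The
error from estimating the weights is written exactly as one integral, whose second
moment is bounded by deleting two clusters at a time. Monotonicity of the
estimating function then locates its approximate roots. The proof needs no
preliminary consistency result, martingale theory or uniform limit theorem. It
also dispenses with the assumed rate for the Kaplan--Meier estimator, and it
allows growing clusters and censoring times that are dependent within a cluster.
\end{abstract}

\section{Introduction}

A clinical study often records several event times on one patient, or one event
time on each member of a family or center. A natural summary of prognosis in such
a study is a quantile of the remaining lifetime after a landmark time. Regression
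methods for this quantity were developed for independent observations by Jung et
al.\ (2009) and Li et al.\ (2016). Yu, Xiang and Jeong (2025), hereafter YXJ,
carried the weighted estimating equation of the latter paper over to clustered
data. Their main result, Theorem 2, states that every approximate root of the
equation is asymptotically normal, whatever the dependence among the failure times
of a cluster.

There are two obstacles to a proof. The first is that the estimating function is
discontinuous in the parameter. YXJ prove consistency from a uniform law of large
numbers and then verify the conditions of the general Bahadur representation of He
and Shao (1996). A shorter known route in quantile regression is the convexity
method of Pollard (1991) and Hjort and Pollard (1993), which upgrades pointwise
convergence of a convex criterion to locally uniform convergence and then compares
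minimizers. Brown (1985) and Ritov (1987) gave related results for monotone
estimating functions. Zhou (2006) and Shows et al.\ (2010) studied censored median
regression estimators that are defined by convex minimization.

The second obstacle, which convexity leaves in place, is that every weight depends
on the whole sample. The usual treatment approximates the Kaplan--Meier estimator
by a martingale, uniformly in time (Fleming and Harrington, 1991), substitutes the
approximation into the estimating function, and reduces the resulting double sum
to a single sum. Clustered data need further work, because the marginal
martingales need not be martingales for a common filtration. Ying and Wei (1994)
studied the Kaplan--Meier estimator under such dependence.

In this paper, we overcome both obstacles with moment bounds at fixed points. By
Duhamel's equation (Gill and Johansen, 1990), the effect of the estimated weights
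is exactly an integral against a sum of independent centered measures, one for
each cluster. The key observation is that deleting $\nu$ of the $N$ observations
changes the integrand by only $O(\nu/N)$. Expanding a square then shows that the
integrand may be replaced by its pointwise deterministic approximation. This
deletion device is not new: see Mammen and Nielsen (2007) for non-predictable
integrands in survival analysis, and Chen et al.\ (2022) for estimated nuisance
functions. To pass from the estimating function to its root, we apply monotonicity
at a single lattice point. This combines the idea behind the convexity method with
Le Cam's discretization (van der Vaart, 1998, Section 5.7). Our contribution is the
resulting proof. Beyond calculus, it uses only Chebyshev's inequality, dominated
convergence and the Lindeberg--Feller theorem.

Section 2 sets out the model and the estimator. Section 3 states the conditions,
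three lemmas and the theorem, and Section 4 comments on the argument. All proofs
are in the Appendix.

\section{Methodology}

\subsection{Data and marginal QRL regression model}

There are $n$ independent clusters, of sizes $m_1,\ldots,m_n$, and
$N=\sum_i m_i$. Member $j$ of cluster $i$ has a failure time $T_{ij}$, a censoring
time $C_{ij}$ and a covariate vector $\bfX_{ij}\in\mathbb{R}^p$ whose first entry
is one. We observe $\bfX_{ij}$, $Y_{ij}=\min(T_{ij},C_{ij})$ and
$\Delta_{ij}=I(T_{ij}\le C_{ij})$. The clusters need not be identically
distributed, so fixed covariates are included. When cluster membership does not
matter, a single index $k$ stands for the pair $(i,j)$.

Each $C_k$ is independent of $(T_k,\bfX_k)$, with a common survival function
$G(t)=\Pr(C_k\ge t)$. YXJ also take the censoring times to be mutually
independent, which we do not need.

Fix a landmark time $t_0$ and a level $\tau\in(0,1)$. As in YXJ, $T_k\ge t_0$ and
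$T_k>t_0$ are interchangeable, that is, $\Pr(T_k=t_0)=0$. The model is
\begin{equation}
\log(T_k-t_0)=\bfX_k^\top\bfalpha_0+e_k \quad\text{on } \{T_k>t_0\},
\qquad F_e(0\mid\bfX_k)=\tau,
\label{eq:model}
\end{equation}
where $F_e(\cdot\mid\bfX_k)$ is the distribution function of $e_k$ given $\bfX_k$
and $T_k>t_0$.

\subsection{Estimation procedure}

Let $R(s)=\sum_k I(Y_k\ge s)$ be the number at risk at time $s$, and
$K(s)=\sum_k I(Y_k=s,\Delta_k=0)$ the number censored at $s$. The Kaplan--Meier
estimator of $G$ is $\hatG(t)=\prod_{s<t}\{1-K(s)/R(s)\}$. The estimated and true
weights are
\[
\hatw_k=\Delta_kI(Y_k\ge t_0)\frac{\hatG(t_0)}{\hatG(Y_k)},
\qquad
w_k=\Delta_kI(Y_k\ge t_0)\frac{G(t_0)}{G(Y_k)}.
\]
With $h_k(\bfalpha)=\bfX_kI\{Y_k\le t_0+\exp(\bfX_k^\top\bfalpha)\}$, the
estimating function of YXJ is
\begin{equation}
S_N(\bfalpha)=\frac1N\sum_k\bigl\{\hatw_kh_k(\bfalpha)-\tau\bfX_kI(Y_k\ge t_0)\bigr\},
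\label{eq:SN}
\end{equation}
and $\hatalpha_N$ is an approximate root of it. The weights are nonnegative, and
the indicator in $h_k(\bfalpha)$ is nondecreasing in $\bfX_k^\top\bfalpha$. Hence
$S_N$ is \emph{monotone}:
\begin{equation}
(\bfalpha-\bfalpha')^\top\{S_N(\bfalpha)-S_N(\bfalpha')\}\ge0
\qquad\text{for all }\bfalpha,\bfalpha'\in\mathbb{R}^p.
\label{eq:monotone}
\end{equation}

\section{Asymptotic Properties}

\subsection{Conditions}

We keep the numbering of the four conditions of YXJ. As in their proofs, the
bounds, Lipschitz constants and neighborhoods are understood to be common to all
observations.

\begin{cond}\label{cond:1}
The true value $\bfalpha_0$ is interior to a compact parameter space
$\mathcal{D}$. Each $\bfalpha\in\mathcal{D}$ admits a constant $t_u$ for which
$\bfX_k^\top\bfalpha\le t_u$ almost surely and
$\Pr(Y_k\ge t_0+e^{t_u}\mid\bfX_k)$ has a positive lower bound.
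\end{cond}

\begin{cond}\label{cond:2}
On the time range in Condition \ref{cond:1},
$\sup_t|\hatG(t)-G(t)|=o(N^{-1/2+\epsilon})$ almost surely, for every
$\epsilon>0$.
\end{cond}

\begin{cond}\label{cond:3}
Each $F_e(\cdot\mid\bfX_k)$ has a density $f_e(\cdot\mid\bfX_k)$ that is Lipschitz
near zero, and
\[
\Lambda_N=\frac1N\sum_k\Pr(T_k\ge t_0\mid\bfX_k)f_e(0\mid\bfX_k)\bfX_k\bfX_k^\top
\]
tends almost surely to a positive definite matrix $\Lambda$.
\end{cond}

\begin{cond}\label{cond:4}
1) The cluster sizes are bounded. 2) The covariates are bounded.
\end{cond}

Our proof of asymptotic normality does not use Condition \ref{cond:2}. It uses the
first part of Condition \ref{cond:4} only through
\begin{equation}
\sum_i m_i^2=O(N),\qquad \max_i m_i=o(N^{1/2}),
\label{eq:sizes}
\end{equation}
a restriction familiar from Hansen and Lee (2019). Because $\bfX_k$ contains an
intercept, \eqref{eq:sizes} also covers the extension to growing clusters that YXJ
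mention after their Theorem 2.

Apply Condition \ref{cond:1} to the vertices of a small simplex around
$\bfalpha_0$, take the largest of the resulting $t_u$, and put $t_1=t_0+e^{t_u}$.
Then, for some $\kappa>0$, all $k$ and all $\bfalpha$ near $\bfalpha_0$,
\begin{equation}
G(t_1)\ge\Pr(Y_k\ge t_1)\ge2\kappa,
\qquad h_k(\bfalpha)=0\ \text{ when }Y_k>t_1.
\label{eq:range}
\end{equation}
All integrals below are over $J=[t_0,t_1)$. The letter $c$ denotes a nonrandom
constant, free of $N$ and of the indices, whose value may change from line to
line.

\subsection{Consistency and asymptotic normality}

Let $H(ds)=\Pr(C_k\in ds)/G(s)$ be the censoring hazard measure, which is finite
on $J$. Define the signed measures
\[
M_i(ds)=\sum_j\bigl\{I(Y_{ij}\in ds,\Delta_{ij}=0)-I(Y_{ij}\ge s)H(ds)\bigr\},
\qquad M=\sum_iM_i.
\]
Let $b=b_N$ be a jointly measurable function of $s\in J$ and the data, with scalar
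or vector values. We call $b$ \emph{stable} if $|b|\le c$ and, for any two
clusters $i\ne l$, there is such a function $b^{il}$ of the other clusters alone
with
\[
|b(s)-b^{il}(s)|\le c\,(m_i+m_l)/N\qquad\text{for all } s\in J.
\]
Uniformly bounded nonrandom functions are stable, and so are sums and products of
two stable functions. Lemmas \ref{lem:stable} and \ref{lem:weights} are stated
under the conditions of Theorem \ref{thm:main}.

\begin{lem}\label{lem:stable}
If $b$ is stable, then $\int b\,dM=O_p(N^{1/2})$. If also $b(s)=o_p(1)$ for each
fixed $s\in J$, then $\int b\,dM=o_p(N^{1/2})$.
\end{lem}

\begin{lem}\label{lem:weights}
Let $g_k$ be uniformly bounded functions of $(Y_k,\bfX_k)$, possibly depending on
$N$, that vanish when $Y_k>t_1$. Put
\[
q_g(s)=\frac1N\sum_kE\{w_kg_kI(Y_k>s)\},\qquad y(s)=\frac1N\sum_k\Pr(Y_k>s).
\]
Then
\[
\sum_k\hatw_kg_k=\sum_i\zeta_i(g)+o_p(N^{1/2}),
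\qquad\text{where}\quad
\zeta_i(g)=\sum_jw_{ij}g_{ij}+\int\frac{q_g}{y}\,dM_i.
\]
\end{lem}

\begin{lem}\label{lem:root}
Let $U_N:\mathbb{R}^p\to\mathbb{R}^p$ be random maps that are monotone in the
sense of \eqref{eq:monotone}. Suppose that $U_N(u)=Z_N+Au+o_p(1)$ for each fixed
$u$, where $Z_N=O_p(1)$ and $A$ is a fixed symmetric positive definite matrix. If
$U_N(\hatu)=o_p(1)$, then $\hatu=-A^{-1}Z_N+o_p(1)$.
\end{lem}

Write $q$ for $q_g$ when $g_k=h_k(\bfalpha_0)$. The contribution of cluster $i$ is
$\bfomega_i=\psi_i+\eta_i$, where
\[
\psi_i=\sum_j\bigl\{w_{ij}h_{ij}(\bfalpha_0)-\tau\bfX_{ij}I(Y_{ij}\ge t_0)\bigr\},
\qquad
\eta_i=\int\frac{q}{y}\,dM_i.
\]
Let $\tLambda=G(t_0)\Lambda$ and $\Sigma=\lim N^{-1}\sum_i\Var(\bfomega_i)$. The
statement of YXJ presupposes that this limit exists (see Remark \ref{rem:sigma}).
We need it only for the last assertion below.

\begin{thm}\label{thm:main}
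(Asymptotic normality.) Assume Conditions \ref{cond:1}, \ref{cond:3} and
\ref{cond:4}, where the bound on the cluster sizes may be relaxed to
\eqref{eq:sizes}. Every estimator with $S_N(\hatalpha_N)=o_p(N^{-1/2})$ satisfies
\begin{equation}
N^{1/2}(\hatalpha_N-\bfalpha_0)=-\tLambda^{-1}N^{-1/2}\sum_i\bfomega_i+o_p(1).
\label{eq:linear}
\end{equation}
Consequently,
$N^{1/2}(\hatalpha_N-\bfalpha_0)\xrightarrow{d}
\mathcal{N}(0,\tLambda^{-1}\Sigma\tLambda^{-1})$.
\end{thm}

Theorem \ref{thm:main} contains Theorem 2 of YXJ. Its proof applies Lemma
\ref{lem:weights} twice, once to $S_N(\bfalpha_0)$ and once to a local increment
of $S_N$, and then applies Lemma \ref{lem:root}. The next two remarks complete the
comparison with YXJ. Both are proved at the end of the Appendix.

\begin{rem}\label{rem:sigma}
YXJ specify $\Sigma$ through $N^{-1}\sum_i\bfomega_i\bfomega_i^\top$, with $q$
replaced by the corresponding sample average and $y$ by its limit. That random
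matrix differs from $N^{-1}\sum_i\Var(\bfomega_i)$ by $o_p(1)$, so the two
definitions give the same $\Sigma$. Their formula uses $Y_k\ge s$ where ours uses
$Y_k>s$. This is immaterial for continuous $G$. When $G$ has atoms, the strict
inequality is the correct one.
\end{rem}

\begin{rem}\label{rem:strong}
Consistency in probability is a consequence of \eqref{eq:linear}. If Condition
\ref{cond:2} is added to the conditions of Theorem \ref{thm:main}, the inequality
behind Lemma \ref{lem:root} also gives strong consistency: when
$S_N(\hatalpha_N)\to0$ almost surely, $\hatalpha_N\to\bfalpha_0$ almost surely.
\end{rem}

\section{Discussion}

The earlier arguments control random functions uniformly in two variables, the
parameter and time. Here monotonicity takes the place of uniformity in the
parameter, and stability takes the place of uniformity in time. The Kaplan--Meier
estimator enters through its definition alone, and its consistency follows from
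the same lemma that controls the remainder.

The measures $M_i$ are used only through their independence, their zero means and
bounds on their total variation. This is why the dependence within a cluster is
unrestricted. For instance, all event times of a subject may share one censoring
time, as happens when follow-up for every event ends on the same day.

As in YXJ, the existence of an approximate root is a hypothesis of the theorem. We
have not treated their resampling and sandwich estimators of the variance, nor
censoring that depends on covariates.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Brown, B. M. (1985). Multiparameter linearization theorems.
\emph{Journal of the Royal Statistical Society, Series B}, 47:323--331.

Chen, Q., Syrgkanis, V., and Austern, M. (2022). Debiased machine learning without
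sample-splitting for stable estimators. arXiv:2206.01825.

Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival
Analysis}. Wiley.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view
toward application in survival analysis. \emph{Annals of Statistics},
18:1501--1555.

Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples.
\emph{Journal of Econometrics}, 210:268--290.

He, X. and Shao, Q.-M. (1996). A general Bahadur representation of M-estimators
and its application to linear regression with nonstochastic designs. \emph{Annals
of Statistics}, 24:2608--2630.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex
processes. Research report, arXiv:1107.3806.

Jung, S.-H., Jeong, J.-H., and Bandos, H. (2009). Regression on quantile residual
life. \emph{Biometrics}, 65:1203--1212.

Li, R., Huang, X., and Cortes, J. (2016). Quantile residual life regression with
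longitudinal biomarker measurements for dynamic prediction. \emph{Journal of the
Royal Statistical Society, Series C}, 65:755--773.

Mammen, E. and Nielsen, J. P. (2007). A general approach to the predictability
issue in survival analysis with applications. \emph{Biometrika}, 94:873--892.

Pollard, D. (1991). Asymptotics for least absolute deviation regression
estimators. \emph{Econometric Theory}, 7:186--199.

Ritov, Y. (1987). Tightness of monotone random fields. \emph{Journal of the Royal
Statistical Society, Series B}, 49:331--333.

Shows, J. H., Lu, W., and Zhang, H. H. (2010). Sparse estimation and inference for
censored median regression. \emph{Journal of Statistical Planning and Inference},
140:1903--1917.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

Ying, Z. and Wei, L. J. (1994). The Kaplan--Meier estimate for dependent failure
time observations. \emph{Journal of Multivariate Analysis}, 50:17--29.

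Yu, T., Xiang, L., and Jeong, J.-H. (2025). Quantile residual lifetime regression
for multivariate failure time data. arXiv:2503.00716.

Zhou, L. (2006). A simple censored median regression estimator. \emph{Statistica
Sinica}, 16:1043--1058.

\endgroup

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Technical Proofs}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Since $T_{ij}$ has no atoms in $J$, both terms in the $j$th summand of $M_i(ds)$
have mean $\Pr(T_{ij}>s)G(s)H(ds)$. Writing $|M_i|$ for the total variation
measure, we therefore have
\[
EM_i(ds)=0,\qquad E|M_i|(ds)\le2m_iH(ds),\qquad |M_i|(J)\le cm_i.
\]
Put $\xi_i=\int b\,dM_i$ and $\beta=\int E|b|\,dH+\max_im_i/N$. Fix $i\ne l$, and
let $\xi_i'$ and $\xi_l'$ be the integrals of $b^{il}$ against $M_i$ and $M_l$.
Stability gives $|\xi_i-\xi_i'|\le cm_i(m_i+m_l)/N$. Independence of $b^{il}$ and
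$M_i$ gives $E|\xi_i'|\le2m_i\int E|b^{il}|\,dH\le cm_i\beta$. Together with
$|\xi_i|\le cm_i$, these yield
\begin{equation}
E|\xi_i|\le cm_i\beta,\qquad E|\xi_i|^2\le cm_i^2\beta.
\label{eq:diag}
\end{equation}
Given the other clusters, $\xi_i'$ and $\xi_l'$ are independent and centered, so
their inner product has mean zero. Hence
\[
|E\,\xi_i^\top\xi_l|
=\bigl|E\{(\xi_i-\xi_i')^\top\xi_l+(\xi_l-\xi_l')^\top\xi_i'\}\bigr|
\le c\beta\,m_im_l(m_i+m_l)/N.
\]
Summing over all pairs and adding the diagonal terms, we obtain
$E|\int b\,dM|^2\le c\beta\sum_im_i^2\le c\beta N$. Now $\beta$ is bounded, and it
tends to zero by dominated convergence if $b(s)=o_p(1)$ for each $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Put $D=R-K$ and $\haty=\max(D/N,\kappa)$. For $s\in J$ and $t\in[t_0,t_1]$, let
\[
\hatq(s)=\frac1N\sum_kw_kg_kI(Y_k>s),
\qquad
r(t)=\frac{G(t)}{G(t_0)}\prod_{t_0\le s<t}\Bigl\{1+\frac{K(s)}{N\haty(s)}\Bigr\}.
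\]
By \eqref{eq:range}, $|w_kg_k|\le c$ and $y\ge2\kappa$. For fixed $s\in J$ we have
$D(s)=\sum_kI(Y_k>s)$ almost surely. Each of the averages $\hatq(s)$, $D(s)/N$ and
$R(t_1)/N$ has variance at most $c\sum_im_i^2/N^2\to0$. Thus
\begin{equation}
\hatq(s)-q_g(s)=o_p(1),\qquad \haty(s)-y(s)=o_p(1),
\label{eq:pointwise}
\end{equation}
and the event $\Omega_N=\{R(t_1)\ge\kappa N\}$ has probability tending to one.

\emph{An exact identity.} On $\Omega_N$ we have $N\haty=D$ throughout $J$. The
product in $r(t)$ is then $\hatG(t_0)/\hatG(t)$, so $\hatw_k=w_kr(Y_k)$ whenever
$t_0\le Y_k\le t_1$. Regard $K$ as a measure with mass $K(s)$ at $s$, so that
$M(ds)=K(ds)-R(s)H(ds)$. Since $dG=-G\,dH$, the product rule for left-continuous
functions of bounded variation gives
\[
dr(s)=r(s)\Bigl[\frac{K(ds)}{D(s)}-\Bigl\{1+\frac{K(s)}{D(s)}\Bigr\}H(ds)\Bigr]
=\frac{r(s)}{D(s)}\,M(ds).
\]
Integrating yields the first identity below, which is Duhamel's equation. The
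second follows on setting $t=Y_k$, multiplying by $w_kg_k$ and summing. On
$\Omega_N$,
\begin{equation}
r(t)-1=\frac1N\int I(s<t)\frac{r(s)}{\haty(s)}\,M(ds),
\qquad
\sum_k(\hatw_k-w_k)g_k=\int\frac{r\,\hatq}{\haty}\,dM.
\label{eq:exact}
\end{equation}

\emph{Stability.} Recompute $\hatq$, $\haty$ and $r$ without the $\nu=m_i+m_l$
observations of clusters $i$ and $l$, keeping $N$ unchanged. The function $\hatq$
is bounded and changes by at most $c\nu/N$. The function $1/\haty$ is at most
$1/\kappa$ and changes by at most $\nu/(\kappa^2N)$. Next, $\log(1+x)$ is
1-Lipschitz for $x\ge0$, and $\sum_sK(s)\le N$. So the logarithm of the product in
$r$ lies in $[0,1/\kappa]$ and changes by at most
$\nu/(\kappa N)+\nu/(\kappa^2N)$. These bounds hold for every sample, and they
show that $\hatq$, $1/\haty$ and $r$ are stable.

\emph{Conclusion.} Lemma \ref{lem:stable} and the first identity in
\eqref{eq:exact} give $r(t)=1+O_p(N^{-1/2})$ for each $t$. By
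\eqref{eq:pointwise}, the stable function $b=r\hatq/\haty-q_g/y$ is therefore
$o_p(1)$ at each point. Lemma \ref{lem:stable} gives $\int b\,dM=o_p(N^{1/2})$,
which is the assertion, by the second identity in \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:root}]
Let $\lambda$ be the smallest eigenvalue of $A$ and $\delta=\lambda/(6\|A\|)$. Fix
$\epsilon>0$ and a lattice that comes within $\epsilon\delta$ of every point of
$\mathbb{R}^p$. Put $\bar u=-A^{-1}Z_N$, and write $\hatu=\bar u+\ell a$ with
$\ell\ge0$ and $|a|=1$. Let $v$ be a lattice point nearest to $\bar u+\epsilon a$,
so that $v=\bar u+\epsilon(a+\rho)$ with $|\rho|\le\delta$.

Suppose that $\ell\ge2\epsilon$. Then $\hatu-v$ is a positive multiple of
$z=a-\epsilon\rho/(\ell-\epsilon)$, and $|z-a|\le\delta\le1$. Monotonicity gives
$z^\top U_N(v)\le z^\top U_N(\hatu)$, and hence
\begin{equation}
\frac{\epsilon\lambda}{2}=\epsilon(\lambda-3\delta\|A\|)
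\le z^\top A(v-\bar u)
\le2|U_N(\hatu)|+2|U_N(v)-A(v-\bar u)|.
\label{eq:root}
\end{equation}
Since $|v|\le|\bar u|+2\epsilon=O_p(1)$, the point $v$ lies in a fixed finite set
with probability as close to one as we please. The assumed expansion therefore
holds at $v$, and the right side of \eqref{eq:root} is $o_p(1)$. It follows that
$\Pr(\ell\ge2\epsilon)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $E(\Delta_k\mid T_k,\bfX_k)=G(T_k)$, model \eqref{eq:model} and
\eqref{eq:range} give, for $\bfalpha$ near $\bfalpha_0$,
\begin{equation}
E\{w_kh_k(\bfalpha)\mid\bfX_k\}
=G(t_0)\Pr(T_k\ge t_0\mid\bfX_k)\,
F_e\{\bfX_k^\top(\bfalpha-\bfalpha_0)\mid\bfX_k\}\,\bfX_k.
\label{eq:mean}
\end{equation}
At $\bfalpha=\bfalpha_0$ this shows that $E\psi_i=0$. Also $E\eta_i=0$, because
$M_i$ is centered. The $\bfomega_i$ are thus independent and centered, with
$|\bfomega_i|\le cm_i$. By \eqref{eq:sizes}, $Z_N=N^{-1/2}\sum_i\bfomega_i$ is
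$O_p(1)$. Lemma \ref{lem:weights} with $g_k=h_k(\bfalpha_0)$ gives
\begin{equation}
N^{1/2}S_N(\bfalpha_0)=Z_N+o_p(1).
\label{eq:score}
\end{equation}

The densities are uniformly Lipschitz on a fixed interval around zero and
integrate to one, so they are uniformly bounded there. Hence
$E\Lambda_N\to\Lambda$ by dominated convergence. Moreover, \eqref{eq:mean} and the
Lipschitz condition give, uniformly in $N$,
\begin{equation}
\frac1N\sum_kE\bigl[w_k\{h_k(\bfalpha)-h_k(\bfalpha_0)\}\bigr]
=G(t_0)(E\Lambda_N)(\bfalpha-\bfalpha_0)+O(|\bfalpha-\bfalpha_0|^2).
\label{eq:slope}
\end{equation}

Now fix $u$ and take $g_k=h_k(\bfalpha_0+N^{-1/2}u)-h_k(\bfalpha_0)$, for large
$N$. Given $\bfX_k$, this is $\bfX_k$ times a scalar of constant sign, so
\eqref{eq:mean} gives $E|w_kg_k|\le cN^{-1/2}$. Consequently
$|q_g|\le cN^{-1/2}$ and $E|\zeta_i(g)|\le cm_iN^{-1/2}$, while
$|\zeta_i(g)|\le cm_i$. The variance of $N^{-1/2}\sum_i\zeta_i(g)$ is therefore at
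most $cN^{-3/2}\sum_im_i^2\to0$, and its mean tends to $\tLambda u$ by
\eqref{eq:slope}. Lemma \ref{lem:weights} and \eqref{eq:score} now give
\[
U_N(u):=N^{1/2}S_N(\bfalpha_0+N^{-1/2}u)=Z_N+\tLambda u+o_p(1).
\]
By \eqref{eq:monotone}, Lemma \ref{lem:root} applies with $A=\tLambda$ and
$\hatu=N^{1/2}(\hatalpha_N-\bfalpha_0)$. This proves \eqref{eq:linear}.

Finally, $Z_N$ is a sum of independent centered vectors, each bounded by
$cN^{-1/2}\max_im_i\to0$, and $\Var(Z_N)\to\Sigma$. By the Lindeberg--Feller
theorem (van der Vaart, 1998, Proposition 2.27), any such sum converges in
distribution to $\mathcal{N}(0,\Sigma)$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:sigma}]
Take $g_k=h_k(\bfalpha_0)$ in $\hatq$, and let $y_\infty\ge2\kappa$ be the
pointwise limit of $y$, which YXJ assume to exist. Their cluster term is
$\bfomega_i+\int b\,dM_i$, where $b=\hatq/y_\infty-q/y$ is stable and $o_p(1)$ at
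each point. Both cluster terms are bounded by $cm_i$. By \eqref{eq:diag}, the two
versions of $N^{-1}\sum_i\bfomega_i\bfomega_i^\top$ differ in $L^1$ by at most
$c\beta\sum_im_i^2/N\to0$. Our version has mean $N^{-1}\sum_i\Var(\bfomega_i)$,
and its entries have variance at most $c\sum_im_i^4/N^2\to0$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:strong}]
Fix $\bfalpha$ near $\bfalpha_0$. By Condition \ref{cond:2}, replacing $\hatw_k$
with $w_k$ changes $S_N(\bfalpha)$ by $o(1)$ almost surely. By Hoeffding's
inequality and \eqref{eq:sizes}, each coordinate of the resulting average deviates
from its mean by more than $x$ with probability at most $2\exp(-Nx^2/c)$. That
mean is \eqref{eq:slope}, so the Borel--Cantelli lemma gives
\[
\limsup_N|S_N(\bfalpha)-\tLambda(\bfalpha-\bfalpha_0)|\le c|\bfalpha-\bfalpha_0|^2
\qquad\text{almost surely}.
\]
The derivation of \eqref{eq:root} is valid for any monotone map and any center
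$\bar u$. Apply it to $S_N$, with $A=\tLambda$, $\bar u=\bfalpha_0$ and
$\hatu=\hatalpha_N$. Then $v$ ranges over the finitely many lattice points within
$2\epsilon$ of $\bfalpha_0$. Outside a null set,
$|\hatalpha_N-\bfalpha_0|\ge2\epsilon$ infinitely often would imply
$\epsilon\lambda/2\le8c\epsilon^2$, which fails for all small $\epsilon$.
\end{proof}

\end{document}
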